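\documentclass[11pt]{article}
\usepackage{fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
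\newcommand{\hQ}{\widehat{Q}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\bV}{\bar{V}}

\begin{document}
\title{Square-Root Regret in Linear MDPs with Arbitrary Rewards\\ Chosen by an Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rewards of a reinforcement learning (RL) agent often react to where the agent has been. We study this situation in episodic linear Markov decision processes (MDPs) with unknown transitions and full-information feedback. The rewards are arbitrary bounded functions, chosen by an adversary who sees all earlier trajectories. Such an adversary can make stored transitions misleading, and we show that batched optimistic PPO, which was proposed for this model, suffers linear regret. We then give a polynomial-time algorithm that evaluates each reward function only on trajectories drawn after it was chosen, with a separate waiting time for each state-action pair. With high probability, its regret against the best policy in hindsight is $\tO(H^{5/2}\sqrt{dK\log A})$ for $K$ episodes, horizon $H$, feature dimension $d$, and $A$ actions. The bound does not depend on the number of states, and it is within a factor $\tO(H)$ of known lower bounds for fixed rewards. The proof uses no covering numbers. It also applies to kernel MDPs and to convex classes of bounded eluder dimension.
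\end{abstract}

\section{Introduction}

In many sequential decision problems, the dynamics stay the same while the objective changes. Adversarial MDPs~\citep{evendar2009} model this by allowing a new reward function in every episode. When the state space is large, the dynamics need some structure, and the linear MDP~\citep{jin2020} is the standard choice.

There is much less reason to impose structure on the rewards. If they are revealed after each episode, the learner does not have to estimate them. They are also often created by the learner's own behavior. A competitor may move to the locations that the learner visited, and a user may lose interest in the items already shown. Such rewards depend on past trajectories and need not lie in any low-dimensional class.

Existing $\sqrt K$ guarantees for linear MDPs assume that the rewards are linear in the transition features~\citep{sherman2024,cassel2024,kulkarni2026,liu2026}. The model without this assumption was formulated by~\citet{zhong2023}, who allow arbitrary rewards that depend on the previous trajectories. They state an $\tO(K^{3/4})$ regret bound for a batched optimistic version of proximal policy optimization (PPO), and they ask for an algorithm with $\sqrt K$ regret.

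Two difficulties arise when the rewards are both arbitrary and adaptive. The first concerns the reuse of data. Standard algorithms regress the current value function on all stored transitions, and justify this by covering the class of possible value functions. Here that class contains all bounded functions, and the adversary can treat stored states differently from new ones. Collecting fresh data in batches avoids the problem, but long batches make the learner slow and short batches miss the rare feature directions. The second difficulty concerns the comparator. The best policy in hindsight depends on the learner's estimation errors, and it ranges over a class too large for a union bound. We therefore ask:
\begin{center}
\emph{Do linear transitions alone permit $\sqrt K$ regret against an adaptive adversary,\\ with no dependence on the number of states?}
\end{center}

We show that they do. Our contributions are the following.
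\begin{enumerate}
\item We give a polynomial-time policy optimization algorithm (Algorithm~\ref{alg:main}) with regret $\tO(H^{5/2}\sqrt{dK\log A})$ with high probability (Theorem~\ref{thm:main} and Corollary~\ref{cor:models}). This answers the $\sqrt K$ question of~\citet{zhong2023}. The dependence on $K$ and $d$ is optimal up to logarithms, while a factor $H$ remains open.

\item We show that adaptivity is a real obstacle. In a linear MDP with $d=H=A=2$, an adaptive adversary forces linear regret on the algorithm of~\citet{zhong2023} (Proposition~\ref{prop:oppo}), so their bound cannot hold for arbitrary trajectory-dependent rewards. To our knowledge, Theorem~\ref{thm:main} is thus the first valid sublinear bound for this model that is independent of the number of states.

\item The analysis needs only one property of the transitions, which we call a coverage rule. As a result, the same algorithm handles kernel MDPs, with the information gain in place of $d$, and any convex function class of bounded eluder dimension.
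\end{enumerate}

\subsection{Related Work}

This subsection covers the closest results. Appendix~\ref{sec:related} gives more background and the sources of our tools. For linear rewards and full information, \citet{sherman2024} obtain $\tO(\sqrt K)$ regret against oblivious adversaries, and \citet{cassel2024} obtain $\tO(H^2d^{3/2}\sqrt K)$ regret against adaptive ones. We remove the linearity of the rewards and save a factor $d$, at the price of a factor $\sqrt H$.

Two earlier ideas are central to our algorithm. \citet{zhong2023} evaluate the policy on rewards from the previous batch and pay for the lag through the slow drift of the policy. \citet{kulkarni2026} introduce feedback delays on purpose in order to evaluate policies under bandit feedback, and obtain $\sqrt K$ regret in tabular MDPs and in linear MDPs with linear losses. We use delays to make the regression data independent of an unstructured reward function.

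\section{Preliminaries}

\subsection{MDPs with arbitrary adaptive rewards}

The state space $\cS$ is arbitrary, and the action space $\cA$ has $2\le A<\infty$ elements. We write $z=(x,a)$ for a pair in $\cZ:=\cS\times\cA$. All functions and strategies are assumed to be jointly measurable. There are $K$ episodes of $H$ stages. Each episode starts from a fixed state $x_1$ and evolves according to unknown kernels $P_h(\cdot\mid z)$, which are the same in all episodes. For a bounded function $v$ on $\cS$, let $(P_hv)(z):=\int v(x')\,P_h(dx'\mid z)$.

\textbf{Policies and interaction.} A policy $\pi$ consists of maps $\pi_h:\cS\to\Delta(\cA)$ for $h\in[H]$. It induces a law $\PP_\pi$ on trajectories $\tau=(z_1,\dots,z_H)$, where $z_h=(x_h,a_h)$, with expectation $\E_\pi$. In episode $k$, the learner picks $\pi^k$ and observes a trajectory $\tau^k=(z_1^k,\dots,z_H^k)$ drawn from $\PP_{\pi^k}$. It then receives the reward functions $r^k=(r_h^k)_{h\in[H]}$, which it may evaluate at any pair from then on.

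\begin{definition}[Adaptive adversary]\label{def:adv}
Before episode $k$, the adversary chooses arbitrary functions $r_h^k:\cZ\to[0,1]$. The choice may depend on the transition kernels, all earlier trajectories, the learner's earlier random bits, the policy $\pi^k$, and private randomness. We denote by $\cF_k$ the $\sigma$-algebra of everything determined before $\tau^k$ is drawn, including $r^k$ and $\pi^k$. Given $\cF_k$, the trajectory $\tau^k$ has law $\PP_{\pi^k}$.
\end{definition}

\textbf{Learning objective.} Let $V^{\pi,k}:=\E_\pi[\sum_{h}r_h^k(z_h)]$. Here and below, $\E_\pi$ integrates over a fresh trajectory and holds the realized interaction fixed. The regret is the random variable
\[
\reg(K):=\sup_\pi\sum_{k=1}^K\bigl(V^{\pi,k}-V^{\pi^k,k}\bigr).
\]
The supremum is over all policies and is taken after the rewards are realized.

\subsection{Linear transitions and coverage rules}

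\begin{definition}[Linear and kernel MDPs]\label{def:linear}
Let $\phi$ be a known map from $\cZ$ to the unit ball of a Hilbert space $\cH$, and let $W>0$ be known. The MDP is a \emph{kernel MDP} if, for every $h$ and every $v:\cS\to[0,1]$, there is $w\in\cH$ with $\|w\|\le W$ and $P_hv=\inner{\phi(\cdot)}{w}$. It is a \emph{linear MDP} if this holds with $\cH=\mathbb{R}^d$ and $W=\sqrt d$. We let $\Gamma\ge1$ be a known upper bound on the information gain
\[
\sup_{z_1,\dots,z_K}\log\det\Bigl(I+W^2\sum_{i=1}^K\phi(z_i)\phi(z_i)^\top\Bigr).
\]
For a linear MDP, we may take $\Gamma=d\log(2+K)$.
\end{definition}

The algorithm uses this structure only to decide when samples at some pairs are enough to estimate $P_hv$ at another pair with small bias and bounded variance.

\begin{definition}[Coverage rule]\label{def:rule}
An $(\varepsilon,D)$-\emph{coverage rule} specifies, for each pair $z$ and each finite list of pairs $Z=(z_1,\dots,z_s)$, whether $Z$ \emph{covers} $z$. It has three properties.
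\begin{enumerate}
\item[(C1)] If a sublist of $Z$ covers $z$, then $Z$ covers $z$.
\item[(C2)] If $Z$ covers $z$, the rule supplies weights $c=c(z,Z)\in\mathbb{R}^s$ with $\|c\|_2\le1$ such that
\[
\Bigl|(P_hv)(z)-\sum_{i=1}^sc_i\,(P_hv)(z_i)\Bigr|\le\varepsilon
\qquad\text{for all $h$ and all }v:\cS\to[0,1].
\]
\item[(C3)] A sequence in which no pair is covered by its predecessors has length at most $D$.
\end{enumerate}
\end{definition}

In a kernel MDP, ridge regression gives such a rule. With $\Lambda:=(\varepsilon/W)^2I+\sum_i\phi(z_i)\phi(z_i)^\top$, we set
\begin{equation}\label{eq:ridge}
Z\text{ covers }z\iff\phi(z)^\top\Lambda^{-1}\phi(z)\le1,
\qquad c_i:=\phi(z_i)^\top\Lambda^{-1}\phi(z).
\end{equation}

For a general class $\cC$ of functions on $\cZ$, we use the notion of dependence of~\citet{russo2013}. The pair $z$ is $\varepsilon$-\emph{dependent} on $Z$ if every $g\in\cC-\cC$ with $\sum_ig(z_i)^2\le\varepsilon^2$ satisfies $g(z)\le\varepsilon$. The \emph{eluder dimension} $\dim_E(\cC,\varepsilon)$ is the largest length of a sequence in which, for some $\varepsilon'\ge\varepsilon$, no element is $\varepsilon'$-dependent on its predecessors. Appendix~\ref{sec:rules} verifies~\eqref{eq:ridge} and shows that $\varepsilon$-dependence is a coverage rule when $\cC$ is convex and contains all the functions $P_hv$.

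\section{Policy Optimization with Pair-Dependent Delays}\label{sec:alg}

Algorithm~\ref{alg:main} runs exponential weights at every state. The value of a pair $z$ at stage $h$ in episode $k$ is estimated from episodes $k,\dots,k+L_h^k(z)-1$, all of which are drawn after $r^k$ is fixed. The delay $L_h^k(z)$ is short for pairs that the current policy covers quickly and long for the others.

The parameters are integers $J,m\ge1$, a clipping level $G$, and a learning rate $\eta$. The set of \emph{scales} is $\cN:=\{1,2,4,\dots,2^{m-1}\}$, and the largest delay is $N:=2^{m-1}J$. We say that a set of episodes covers $(h,z)$ if the list of their stage-$h$ pairs covers $z$.

\begin{algorithm}[ht]
\caption{Policy Optimization with Pair-Dependent Delays}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a coverage rule and parameters $J,m,G,\eta$.
\FOR{$k=1,\dots,K$}
\STATE Define the delays $L^k$ and the unknown pairs from the pilots for episode $k-N$.
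\STATE Define the policy $\pi^k$ by~\eqref{eq:policy} and the bonus $b^k$ by~\eqref{eq:bonus}.
\STATE Run $\pi^k$, record $\tau^k$, receive $r^k$, and draw an independent $U^k\sim\mathrm{Unif}[0,1]$.
\STATE For each $j\ge1$ with $k-N<j\le k$, decide by~\eqref{eq:thin} whether episode $k$ is kept for $j$ and whether it is a pilot for $j$.
\STATE For each $(j,h,z)$ with $j+L_h^j(z)=k+1$, define $\hQ_h^j(z)$ by~\eqref{eq:est}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Policy improvement.} The policy uses every estimate whose delay has elapsed:
\begin{equation}\label{eq:policy}
\pi_h^k(a\mid x)\ \propto\ \exp\Bigl(\eta\sum_{j\,:\,j+L_h^j(x,a)\le k}\hQ_h^j(x,a)\Bigr).
\end{equation}

\textbf{Fresh samples.} The policy keeps changing while episode $j$ is being evaluated, and the adversary influences these changes. We remove this influence by rejection sampling. For $j\le i<j+N$, let
\begin{equation}\label{eq:thin}
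\rho^{j,i}:=\prod_{h=1}^H\frac{\pi_h^j(a_h^i\mid x_h^i)}{\pi_h^i(a_h^i\mid x_h^i)},
\qquad
\text{episode $i$ is }
\begin{cases}
\text{\emph{kept} for $j$}&\text{if }U^i\le\rho^{j,i}/2,\\
\text{a \emph{pilot} for $j$}&\text{if }U^i\le\rho^{j,i}/4.
\end{cases}
\end{equation}
The kept episodes are used to evaluate $\pi^j$. The pilots, which form a subset of them, are used to choose the delays of episode $j+N$.

\textbf{Delays.} Let $k>N$ and $n\in\cN$. Split the $Jn$ episodes that start at $k-N$ into $J$ consecutive blocks of length $n$. We say that $(h,z)$ \emph{passes} at scale $n$ if, for at least $J/2$ of these blocks, the pilots for $k-N$ in the block cover $(h,z)$. If $(h,z)$ passes at some scale, it is \emph{known} in episode $k$. Its scale is then the smallest $n$ at which it passes, and $L_h^k(z):=Jn$. Otherwise it is \emph{unknown}, and $L_h^k(z):=1$. For $k\le N$, every $(h,z)$ is unknown.

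\textbf{Exploration bonus.} The bonus is proportional to the delay:
\begin{equation}\label{eq:bonus}
b_h^k(x,a):=\frac{L_h^k(x,a)+\inner{\pi_h^k(\cdot\mid x)}{L_h^k(x,\cdot)}}{2N}\in[0,1].
\end{equation}
The \emph{optimistic return} of a trajectory $\tau$ collects rewards and bonuses until it meets an unknown pair, where it receives the largest possible value. Formally, $Y_{H+1}^k(\tau):=0$ and
\[
Y_h^k(\tau):=
\begin{cases}
2(H-h+1)&\text{if $(h,z_h)$ is unknown in episode $k$},\\
r_h^k(z_h)+b_h^k(z_h)+Y_{h+1}^k(\tau)&\text{otherwise}.
\end{cases}
\]

\textbf{Policy evaluation.} For a known $(h,z)$, let $I$ be the set of episodes among $k,\dots,k+L_h^k(z)-1$ that are kept for $k$. If $I$ covers $(h,z)$, let $(c_i)_{i\in I}$ be the weights from (C2). We define
\begin{equation}\label{eq:est}
\hQ_h^k(z):=
\begin{cases}
2(H-h+1)&\text{if $(h,z)$ is unknown},\\
\mathsf{Clip}_{[-G,G]}\bigl(r_h^k(z)+b_h^k(z)+\sum_{i\in I}c_iY_{h+1}^k(\tau^i)\bigr)&\text{if it is known and $I$ covers it},\\
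0&\text{otherwise}.
\end{cases}
\end{equation}

\textbf{Computation.} These functions are stored implicitly. In a linear MDP, for each $(k,h)$ we keep $\cO(mJ)$ inverse design matrices and $m$ regression vectors. When a state $x$ is visited in episode $k$, one pass over $j=1,\dots,k$ computes the delays, policies, bonuses, and available estimates at $x$. The same pass provides the terms of $\rho^{j,k}$ and $Y^j(\tau^k)$. With the parameters below, the total cost is $\tO(K^2HAd^2+KHd^3)$ arithmetic operations and evaluations of $\phi$ and the rewards.

\begin{theorem}\label{thm:main}
Suppose the learner has an $(\varepsilon,D)$-coverage rule. Fix $\delta\in(0,1)$ and let $\iota:=\log(4HK^2/\delta)$. Run Algorithm~\ref{alg:main} with the parameters in~\eqref{eq:params}. Against every adversary as in Definition~\ref{def:adv}, with probability at least $1-\delta$,
\[
\reg(K)\le C\,H^{5/2}\iota^2\sqrt{K(D+\iota)(\log A+\iota)}+6H^2K\varepsilon,
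\]
where $C$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:models}
Against every adaptive adversary, Algorithm~\ref{alg:main} achieves the following bounds with probability at least $1-\delta$.\footnote{In our bounds, $\tO$ hides absolute constants and powers of $\iota$ only.}
\begin{enumerate}
\item[(i)] In a linear MDP, $\reg(K)\le\tO\bigl(H^{5/2}\sqrt{dK\log A}\bigr)$.
\item[(ii)] In a kernel MDP, $\reg(K)\le\tO\bigl(H^{5/2}\sqrt{\Gamma K\log A}\bigr)$.
\item[(iii)] Suppose a known convex class $\cC$ contains $P_hv$ for all $h$ and all $v:\cS\to[0,1]$. Then, for any chosen $\varepsilon\in(0,1)$,
$\reg(K)\le\tO\bigl(H^{5/2}\sqrt{\dim_E(\cC,\varepsilon)K\log A}\bigr)+6H^2K\varepsilon$.
\end{enumerate}
\end{corollary}

Even with fixed and known rewards, the regret in linear MDPs can be $\Omega(H^{3/2}\sqrt{dK})$ with two actions, by the tabular lower bound of~\citet{domingues2021}. It can be $\Omega(H^{3/2}d\sqrt K)$ with $2^{\Theta(d)}$ actions~\citep{zhou2021}. In the parameter ranges of these results, part~(i) is therefore tight up to a factor $\tO(H)$.

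The next result shows what happens when stored transitions are reused. The algorithm in it is recalled in Appendix~\ref{sec:oppo}.

\begin{proposition}\label{prop:oppo}
For every $K$, there is a linear MDP with $d=H=A=2$ and $4K+2$ states, and an adaptive adversary, with the following property. The algorithm OPPO+ of~\citet{zhong2023}, run with regularization $1$, any batch size $B$ dividing $K$, any step size $\alpha>0$, and any bonus scale $\beta\ge0$, satisfies
\[
\E[\reg(K)]\ge\tfrac14\bigl(K-86B-576\beta^2-4B/\alpha\bigr).
\]
For their choices $B=\Theta(K^{1/2})$, $\alpha=\Theta(K^{-1/4})$, and $\beta=\tO(K^{1/4})$, this is $K/4-o(K)$.
\end{proposition}

\section{Proof Sketch}\label{sec:sketch}

This section explains the main steps behind Theorem~\ref{thm:main}. The complete argument is in Appendix~\ref{sec:proof}.

\textbf{Regret decomposition.} The estimates $\hQ^k$ target the expected optimistic returns. These are given by $\bV_{H+1}^k:=0$, $\bV_h^k(x):=\inner{\pi_h^k(\cdot\mid x)}{\bQ_h^k(x,\cdot)}$, and
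\begin{equation}\label{eq:target}
\bQ_h^k(z):=
\begin{cases}
2(H-h+1)&\text{if $(h,z)$ is unknown in episode $k$},\\
r_h^k(z)+b_h^k(z)+(P_h\bV_{h+1}^k)(z)&\text{otherwise}.
\end{cases}
\end{equation}
We split the regret as
\begin{equation}\label{eq:decomp}
\reg(K)=\underbrace{\sup_\pi\sum_{k=1}^K\bigl(V^{\pi,k}-\bV_1^k(x_1)\bigr)}_{\mathsf T_1}
+\underbrace{\sum_{k=1}^K\bigl(\bV_1^k(x_1)-V^{\pi^k,k}\bigr)}_{\mathsf T_2}.
\end{equation}

\textbf{Estimation analysis.} The policy moves so slowly that every ratio $\rho^{j,i}$ is at most $2$. Given $\cF_k$, the trajectories kept for $k$ are therefore independent draws from $\PP_{\pi^k}$, whatever the adversary does later (Lemma~\ref{lem:thin}). The function $Y^k$ is already fixed at that time, so $\hQ_h^k(z)$ is nearly unbiased (Lemmas~\ref{lem:bias} and~\ref{lem:fail}). A single estimate still has error of order $H$. We only need the errors to cancel over the episodes.

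\textbf{Regret analysis.} At a fixed state, a delay $L$ has two costs. The policy lags behind exponential weights, and about $L$ consecutive estimates share their data. Each effect costs $\tO(\eta G^2L)$ per episode. With $\eta$ of order $1/(mG^2N)$, the bonus pays for both (Lemma~\ref{lem:state}).

This bound holds with high probability at each state, but it may fail on a random set of states, toward which the comparator could steer. By (C2) and (C3), at most $D$ fixed next-state distributions dominate all the others up to an additive $\varepsilon$. The exceptional set is small under these $D$ distributions, so no policy reaches it often (Lemma~\ref{lem:T1}). Ignoring $\varepsilon$, we get $\mathsf T_1\le\tO(H^3N\log A)$.

For $\mathsf T_2$, property (C3) implies that a block of $n$ episodes leaves only a fraction $\tO(D/n)$ of the learner's own pairs uncovered. Hence the mean delay along its trajectories is $\tO(D)$, and each stage is unknown with probability $\tO(D/N)$. This gives $\mathsf T_2\le\tO(HN+H^2DK/N)$ (Lemma~\ref{lem:T2}). Balancing $N$ proves the theorem.

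\begin{remark}[Why the delay depends on the pair]
A common delay $L$ would cost about $\sqrt{LK}$ in the policy update and about $DK/L$ for uncovered pairs. These terms balance at order $K^{2/3}$. In Algorithm~\ref{alg:main}, the first cost depends on the mean delay, which is $\tO(D)$. The second depends on the largest delay, which is of order $\sqrt K$.
\end{remark}

\section{Conclusion}

Linear transitions are enough for $\sqrt K$ regret under full information, even when the rewards are unstructured and react to the learner's trajectories. Reusing stored transitions can fail in this model. It suffices instead to evaluate each reward on later trajectories and to wait, at each pair, about as long as it takes to cover that pair. Since no uniform convergence over value functions is involved, the regret scales with the square root of the dimension, the information gain, or the eluder dimension of a convex class.

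\section{Open Problem}

Our upper bound exceeds the known lower bounds by a factor $H$, up to logarithms. The loss comes from requiring $N$ to be at most of order $1/(\eta H^2)$. We use this twice, to bound the likelihood ratio of a whole trajectory and to keep each bonus below $1$.

\emph{Is regret $\tO(H^{3/2}\sqrt{dK\log A})$ attainable with arbitrary adaptive rewards, or does adaptivity force a larger power of the horizon?}

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2020)]{agarwal2020}
A.~Agarwal, M.~Henaff, S.~Kakade, and W.~Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. \emph{NeurIPS}, 2020.

\bibitem[Brafman and Tennenholtz(2002)]{brafman2002}
R.~Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 3, 2002.

\bibitem[Cai et~al.(2020)]{cai2020}
Q.~Cai, Z.~Yang, C.~Jin, and Z.~Wang. Provably efficient exploration in policy optimization. \emph{ICML}, 2020.

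\bibitem[Cassel and Rosenberg(2024)]{cassel2024}
A.~Cassel and A.~Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. \emph{NeurIPS}, 2024.

\bibitem[Domingues et~al.(2021)]{domingues2021}
O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.

\bibitem[Donoho(1994)]{donoho1994}
D.~Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22(1), 1994.

\bibitem[Dwork et~al.(2015)]{dwork2015}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.

\bibitem[Even-Dar et~al.(2009)]{evendar2009}
E.~Even-Dar, S.~Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3), 2009.

\bibitem[Hoeffding(1963)]{hoeffding1963}
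W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.

\bibitem[van~der Hoeven and Cesa-Bianchi(2022)]{hoeven2022}
D.~van~der Hoeven and N.~Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. \emph{AISTATS}, 2022.

\bibitem[Hu and Simchi-Levi(2026)]{hu2026}
H.~Hu and D.~Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

\bibitem[Jin et~al.(2020)]{jin2020}
C.~Jin, Z.~Yang, Z.~Wang, and M.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.

\bibitem[Kulkarni et~al.(2026)]{kulkarni2026}
A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.

\bibitem[Liu et~al.(2024)]{liu2024}
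H.~Liu, C.-Y. Wei, and J.~Zimmert. Towards optimal regret in adversarial linear MDPs with bandit feedback. \emph{ICLR}, 2024.

\bibitem[Liu et~al.(2025)]{liu2025}
H.~Liu, C.-Y. Wei, and J.~Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

\bibitem[Liu et~al.(2026)]{liu2026}
H.~Liu, C.-Y. Wei, and H.~Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.

\bibitem[Luo et~al.(2021)]{luo2021}
H.~Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. \emph{NeurIPS}, 2021.

\bibitem[Mandel et~al.(2016)]{mandel2016}
T.~Mandel, Y.-E. Liu, E.~Brunskill, and Z.~Popovi\'c. Offline evaluation of online reinforcement learning algorithms. \emph{AAAI}, 2016.

\bibitem[Rosenberg and Mansour(2019)]{rosenberg2019}
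A.~Rosenberg and Y.~Mansour. Online convex optimization in adversarial Markov decision processes. \emph{ICML}, 2019.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Sherman et~al.(2024)]{sherman2024}
U.~Sherman, A.~Cohen, T.~Koren, and Y.~Mansour. Rate-optimal policy optimization for linear Markov decision processes. \emph{ICML}, 2024.

\bibitem[Vakili(2024)]{vakili2024}
S.~Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. \emph{COLT}, 2024.

\bibitem[Xie et~al.(2023)]{xie2023}
T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.

\bibitem[Zhong and Zhang(2023)]{zhong2023}
H.~Zhong and T.~Zhang. A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. \emph{NeurIPS}, 2023. arXiv:2305.08841.

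\bibitem[Zhou et~al.(2021)]{zhou2021}
D.~Zhou, Q.~Gu, and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.

\end{thebibliography}

\appendix

\section{Detailed Related Work}\label{sec:related}

\textbf{Arbitrary rewards with a small model class.} Under full information, $\sqrt K$ regret for unstructured rewards is known in tabular MDPs~\citep{rosenberg2019}, in linear mixture MDPs~\citep{cai2020}, and for finite transition classes with a bounded decision-estimation coefficient~\citep{liu2025}. In these settings the learner can estimate the transition model itself, and the estimate serves all reward functions at once. A linear MDP has $d$ unknown measures on $\cS$, so this approach leads to bounds that grow with the number of states.

\textbf{Linear rewards.} The full-information results of~\citet{sherman2024} and~\citet{cassel2024} keep the policy in a class with a small covering number. Under bandit feedback, \citet{liu2024} obtain $\sqrt K$ regret with an inefficient algorithm and $K^{3/4}$ regret with an efficient one. More recently, \citet{liu2026} give an efficient $\sqrt K$ algorithm, and \citet{kulkarni2026} reach this rate through delays.

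\textbf{Kernel MDPs.} \citet{vakili2024} asks for order-optimal regret with fixed rewards and identifies the covering number of the value class as the obstacle. \citet{hu2026} study the minimax regret for Sobolev kernels. Corollary~\ref{cor:models}(ii) avoids the covering number and allows adaptive rewards. Unlike the formulation of~\citet{vakili2024}, it assumes a fixed initial state and finitely many actions.

\textbf{Tools.} Several ingredients of our proof are known. Rejection sampling of whole episodes was used for offline evaluation by~\citet{mandel2016}. Exponential weights with action-dependent delays was analyzed by~\citet{hoeven2022}, and Lemma~\ref{lem:hedge} is a bound of the same type. Bonuses that move error terms from the comparator's states to the learner's states follow~\citet{luo2021}. Giving unknown pairs the largest value goes back to~\citet{brafman2002}; see~\citet{agarwal2020} for linear MDPs. Lemma~\ref{lem:conc} adapts the treatment of dependent sums in~\citet{hoeffding1963}. The domination step in Lemma~\ref{lem:T1} is a form of coverability~\citep{xie2023}. The weights for convex classes come from the duality behind affine minimax estimation~\citep{donoho1994}. Finally, the adversary in Proposition~\ref{prop:oppo} exploits the kind of overfitting studied in adaptive data analysis~\citep{dwork2015}.

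\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $\ell:=\iota+\log A$, $\bar D:=D+\iota$, and $N_0:=\sqrt{K\bar D/(H\ell)}$. We choose
\begin{equation}\label{eq:params}
\begin{gathered}
J:=\lceil8\log(2K)\rceil,\qquad m:=\min\{m'\ge1:2^{m'-1}J\ge N_0\},\\
G:=H\bigl(4+\sqrt{2\log K}\bigr),\qquad \eta:=\frac1{20\,mG^2N}.
\end{gathered}
\end{equation}
Thus $N_0\le N\le\max\{J,2N_0\}$. We always have $\reg(K)\le HK$. This already implies the theorem if $\varepsilon>1$ or $D>K$. It also does so if $N>K$, because then $K\le\sqrt{KJ}$ or $K\le2N_0$. We therefore assume
\[
\varepsilon\le1,\qquad D\le K,\qquad mJ\le N\le K.
\]
For the analysis only, we run the algorithm for $N$ more episodes with zero rewards, so that $\hQ^k$ is defined for every $k\le K$.

The functions $L^k,b^k,Y^k,\bQ^k$, and $\bV^k$ are determined by $\cF_k$, and the last three take values in $[0,2(H-h+1)]$ at stage $h$. An estimate for episode $k$ with delay $L$ is determined by $\cF_{k+L}$. All estimates lie in $[-G,G]$.

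We start with the law of the kept episodes and the pilots.

\begin{lemma}[Stability and fresh samples]\label{lem:thin}
For $j\le i\le j+N$, the following hold surely:
\[
\tfrac12\pi_h^j(a\mid x)\le\pi_h^i(a\mid x)\le2\pi_h^j(a\mid x)\quad\text{for all }(h,x,a),
\qquad
\tfrac12\PP_{\pi^j}\le\PP_{\pi^i}\le2\PP_{\pi^j}.
\]
Moreover, in the sequence $\tau^j,\dots,\tau^{j+N-1}$, replace each trajectory that is not kept for $j$ by a symbol $\bot$. Given $\cF_j$, the resulting entries are i.i.d.\ with law $\frac12\PP_{\pi^j}+\frac12\delta_\bot$, where $\delta_\bot$ is the point mass at $\bot$. The same holds for the pilots, with law $\frac14\PP_{\pi^j}+\frac34\delta_\bot$.
\end{lemma}

\begin{proof}
The sums in~\eqref{eq:policy} for episodes $i$ and $j$ differ only in terms with index in $(j-N,j+N)$. Each exponent therefore changes by at most $2\eta GN$, and
\[
\Bigl|\log\frac{\pi_h^i(a\mid x)}{\pi_h^j(a\mid x)}\Bigr|\le4\eta GN\le\frac1{20H}.
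\]
The density of $\PP_{\pi^j}$ with respect to $\PP_{\pi^i}$ is a product of $H$ policy ratios, since the transition kernels cancel. This proves the first claim, and it shows that $\rho^{j,i}\le2$.

Given $\cF_i$, the pair $(\tau^i,U^i)$ has law $\PP_{\pi^i}\otimes\mathrm{Unif}[0,1]$. Hence, for every set $E$ of trajectories,
\[
\Pr(\tau^i\in E,\ i\text{ is kept for }j\mid\cF_i)
=\E_{\pi^i}\Bigl[\one_E\cdot\frac12\frac{d\PP_{\pi^j}}{d\PP_{\pi^i}}\Bigr]
=\frac12\PP_{\pi^j}(E).
\]
The right side is $\cF_j$-measurable, and the earlier entries of the sequence are $\cF_i$-measurable. The entries are therefore i.i.d.\ given $\cF_j$. The argument for the pilots is the same.
\end{proof}

For a known $(h,z)$, let $\psi_h^k(z)$ be the conditional probability, given $\cF_k$, that the set $I$ in~\eqref{eq:est} does not cover $(h,z)$. For an unknown $(h,z)$, let $\psi_h^k(z):=0$.

\begin{lemma}[Bias]\label{lem:bias}
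For all $k\le K$, $h$, and $z$,
\[
\bigl|\E[\hQ_h^k(z)\mid\cF_k]-\bQ_h^k(z)\bigr|\le2H\psi_h^k(z)+2H\varepsilon+\frac{3H}K.
\]
\end{lemma}

\begin{proof}
The estimate is exact for an unknown $(h,z)$, so assume that $(h,z)$ is known. Condition on $\cF_k$, on the set $I$, and on the pairs $(z_h^i)_{i\in I}$. This determines whether $I$ covers $(h,z)$, and it determines the weights. If $I$ does not cover $(h,z)$, the error is at most $2H$.

Suppose that $I$ covers $(h,z)$. By Lemma~\ref{lem:thin} and the Markov property, the returns $Y_{h+1}^k(\tau^i)$ for $i\in I$ are independent, lie in $[0,2H]$, and have means $(P_h\bV_{h+1}^k)(z_h^i)$. We apply (C2) to $v=\bV_{h+1}^k/(2H)$. Before clipping, the estimate equals $\bQ_h^k(z)+u+\xi$, where $u$ is a constant with $|u|\le2H\varepsilon$ and
\[
\xi:=\sum_{i\in I}c_i\bigl(Y_{h+1}^k(\tau^i)-(P_h\bV_{h+1}^k)(z_h^i)\bigr).
\]
The variable $\xi$ has mean zero. Since $\|c\|_2\le1$, Hoeffding's inequality gives $\Pr(|\xi|>t)\le2e^{-t^2/(2H^2)}$. As $|\bQ_h^k(z)+u|\le4H$, clipping changes the estimate by at most $(|\xi|-H\sqrt{2\log K})^+$. The mean of this quantity is at most
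\[
\int_{H\sqrt{2\log K}}^\infty2e^{-t^2/(2H^2)}\,dt\le\frac{\sqrt{2\pi}\,H}K\le\frac{3H}K.
\]
Averaging over $I$ and its pairs completes the proof.
\end{proof}

The pilots rarely select a delay that is too short.

\begin{lemma}[Failure of coverage]\label{lem:fail}
For $N<k\le K$ and every fixed $(h,z)$, we have $\E[\psi_h^k(z)\mid\cF_{k-N}]\le1/(4K)$.
\end{lemma}

\begin{proof}
Let $p_n$ be the probability that $n$ independent draws from $\frac14\PP_{\pi^{k-N}}+\frac34\delta_\bot$ cover $(h,z)$, where draws equal to $\bot$ are ignored. This number is $\cF_{k-N}$-measurable. By Lemma~\ref{lem:thin}, the number of covering blocks at scale $n$ is $\mathrm{Bin}(J,p_n)$ given $\cF_{k-N}$. So $(h,z)$ passes at scale $n$ with conditional probability at most $2^Jp_n^{J/2}$.

Lemma~\ref{lem:thin} also gives $\frac12\PP_{\pi^k}\ge\frac14\PP_{\pi^{k-N}}$. The law of a pilot for $k-N$ can thus be obtained from the law of an episode kept for $k$ by randomly replacing trajectories with $\bot$. By (C1), given $\cF_k$, the episodes kept for $k$ in a block of length $n$ cover $(h,z)$ with probability at least $p_n$. If $(h,z)$ has scale $n$, its evaluation window consists of $J$ independent such blocks, so $\psi_h^k(z)\le(1-p_n)^J$ by (C1). Therefore
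\[
\E[\psi_h^k(z)\mid\cF_{k-N}]\le\sum_{n\in\cN}\bigl(2\sqrt{p_n}\,(1-p_n)\bigr)^J
\le m\Bigl(\frac4{3\sqrt3}\Bigr)^J\le me^{-J/4}\le\frac m{4K^2}\le\frac1{4K}.\qedhere
\]
\end{proof}

We now turn to a single state. In Lemmas~\ref{lem:hedge} and~\ref{lem:state}, we fix $(h,x)$ and regard $\pi^k,L^k,b^k,\psi^k,\hQ^k$, and $\bQ^k$ as vectors indexed by the actions.

\begin{lemma}[Policy optimization error]\label{lem:hedge}
For every action $a^\star$, surely,
\[
\sum_{k=1}^K\bigl(\hQ^k(a^\star)-\inner{\pi^k}{\hQ^k}\bigr)\le\frac{\log A}\eta+8\eta G^2\sum_{k=1}^K\inner{\pi^k}{L^k}.
\]
\end{lemma}

\begin{proof}
Let $p^k\propto\exp(\eta\sum_{j<k}\hQ^j)$ be the policy without delays. By Hoeffding's lemma,
$\log\inner{p^k}{e^{\eta\hQ^k}}\le\eta\inner{p^k}{\hQ^k}+\eta^2G^2/2$.
Summing over $k$ and telescoping gives the usual bound
\begin{equation}\label{eq:hedge}
\sum_{k=1}^K\bigl(\hQ^k(a^\star)-\inner{p^k}{\hQ^k}\bigr)\le\frac{\log A}\eta+\frac{\eta G^2K}2.
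\end{equation}

Let $q^k(a)\le N$ be the number of indices $j<k$ with $j+L^j(a)>k$, and let $y^k(a)$ be the sum of $\hQ^j(a)$ over these indices. Then $|y^k(a)|\le Gq^k(a)$. For $s\in[0,1]$, define $\mu_s\propto\pi^ke^{s\eta y^k}$. We have $\mu_0=\pi^k$, $\mu_1=p^k$, and $\mu_s\le e^{2\eta GN}\pi^k\le2\pi^k$. It follows that
\[
\inner{p^k-\pi^k}{\hQ^k}=\eta\int_0^1\mathrm{Cov}_{\mu_s}(\hQ^k,y^k)\,ds
\le2\eta G\int_0^1\inner{\mu_s}{|y^k|}\,ds\le4\eta G^2\inner{\pi^k}{q^k}.
\]
Each index $j$ is counted in $q^k(a)$ for at most $L^j(a)-1$ values of $k$. For these values, $\pi^k(a)\le2\pi^j(a)$ by Lemma~\ref{lem:thin}. Hence
\[
\sum_{k=1}^K\inner{p^k-\pi^k}{\hQ^k}\le8\eta G^2\sum_{j=1}^K\bigl(\inner{\pi^j}{L^j}-1\bigr).
\]
Adding this to~\eqref{eq:hedge} proves the lemma.
\end{proof}

The evaluation windows overlap, so the estimation errors do not form a martingale difference sequence. We use the following substitute.

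\begin{lemma}[Concentration with delays]\label{lem:conc}
Let $L_1,\dots,L_M$ be fixed positive integers. For finitely many $k\ge1$ and each $s\in[M]$, let $X_{k,s}$ be $\cF_{k+L_s}$-measurable with $\E[\exp(ML_sX_{k,s})\mid\cF_k]\le1$. Then $\Pr(\sum_{k,s}X_{k,s}>\ell)\le e^{-\ell}$.
\end{lemma}

\begin{proof}
For each residue $t$ modulo $L_s$, let $S_{s,t}:=ML_s\sum_{k\equiv t}X_{k,s}$. Successive conditioning gives $\E[e^{S_{s,t}}]\le1$. The sum $\sum_{k,s}X_{k,s}$ is the convex combination of the variables $S_{s,t}$ with weights $1/(ML_s)$. By convexity, its exponential has mean at most $1$. Markov's inequality finishes the proof.
\end{proof}

Define the regret at a state, net of the bonuses, by
\[
R_h(x):=\max_{a\in\cA}\sum_{k=1}^K\bigl(\bQ_h^k(x,a)-b_h^k(x,a)-\bV_h^k(x)\bigr),
\qquad\text{and let}\qquad R_\star:=\frac{4\ell}\eta+4HK\varepsilon.
\]

\begin{lemma}[Regret at a fixed state]\label{lem:state}
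For every fixed $(h,x)$, we have $\Pr(R_h(x)>R_\star)\le\delta/(2HK^2)$.
\end{lemma}

\begin{proof}
Fix an action $a^\star$, and let
\[
\sigma^k(a):=\one\{a=a^\star\}-\pi^k(a),\qquad\omega^k(a):=\one\{a=a^\star\}+\pi^k(a).
\]
Then $|\sigma^k|\le\omega^k$, the entries of $\omega^k$ sum to $2$, and $\inner{\omega^k}{L^k}=2Nb^k(a^\star)$. Writing $\widetilde Q^k:=\E[\hQ^k\mid\cF_k]$, we have
\[
\sum_{k=1}^K\bigl(\bQ^k(a^\star)-\bV_h^k(x)\bigr)
=\underbrace{\sum_{k=1}^K\inner{\sigma^k}{\hQ^k}}_{(i)}
+\underbrace{\sum_{k=1}^K\inner{\sigma^k}{\widetilde Q^k-\hQ^k}}_{(ii)}
+\underbrace{\sum_{k=1}^K\inner{\sigma^k}{\bQ^k-\widetilde Q^k}}_{(iii)}.
\]
By Lemma~\ref{lem:hedge}, $(i)\le\ell/\eta+8\eta G^2\sum_k\inner{\omega^k}{L^k}$.

Unknown actions do not contribute to $(ii)$. For $n\in\cN$, let $\cA_{k,n}$ be the set of actions that are known with scale $n$ in episode $k$. This set is $\cF_k$-measurable. Put
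\[
\Delta_{k,n}:=\sum_{a\in\cA_{k,n}}\sigma^k(a)\bigl(\widetilde Q^k(a)-\hQ^k(a)\bigr),
\qquad\omega_{k,n}:=\sum_{a\in\cA_{k,n}}\omega^k(a)\le2.
\]
The variable $\Delta_{k,n}$ is $\cF_{k+Jn}$-measurable. Given $\cF_k$, it has mean zero and lies in an interval of length $2G\omega_{k,n}$. Hoeffding's lemma gives
\[
\E[e^{\theta\Delta_{k,n}}\mid\cF_k]\le\exp(\theta^2G^2\omega_{k,n}^2/2)\le\exp(\theta^2G^2\omega_{k,n})
\qquad\text{for all }\theta.
\]
Take $\theta=mJn\eta$. Then Lemma~\ref{lem:conc} applies with $M=m$, delays $Jn$, and
$X_{k,n}:=\eta\Delta_{k,n}-m\eta^2G^2Jn\,\omega_{k,n}$.
Since $\sum_nJn\,\omega_{k,n}\le\inner{\omega^k}{L^k}$, with probability at least $1-e^{-\ell}$,
\[
(ii)\le\frac\ell\eta+m\eta G^2\sum_{k=1}^K\inner{\omega^k}{L^k}.
\]

For $(iii)$, let $\Psi_k:=\frac12\inner{\omega^k}{\psi^k}\in[0,1]$. Lemma~\ref{lem:bias} gives
\[
(iii)\le4H\sum_{k=1}^K\Psi_k+4HK\varepsilon+6H.
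\]
The variable $\Psi_k$ is $\cF_k$-measurable and vanishes for $k\le N$. For $k>N$, we have $\pi^k\le2\pi^{k-N}$, so Lemma~\ref{lem:fail} yields $\E[\Psi_k\mid\cF_{k-N}]\le3/(8K)$. Since $e^t\le1+2t$ on $[0,1]$, we get $\E[e^{\Psi_k-1/K}\mid\cF_{k-N}]\le1$. Now apply Lemma~\ref{lem:conc} with $M=1$, delay $N$, and $X_k:=(\Psi_{k+N}-1/K)/N$ for $k\le K-N$. With probability at least $1-e^{-\ell}$, we have $\sum_k\Psi_k\le1+N\ell$. In that case,
\[
(iii)\le14HN\ell+4HK\varepsilon\le\frac\ell\eta+4HK\varepsilon.
\]

The terms that involve the delays add up to
\[
(8+m)\eta G^2\sum_{k=1}^K\inner{\omega^k}{L^k}=\frac{8+m}{10m}\sum_{k=1}^Kb^k(a^\star)\le\sum_{k=1}^Kb^k(a^\star),
\]
and the other terms add up to at most $R_\star$. A union bound over the two events and over $a^\star$ gives failure probability at most $2Ae^{-\ell}=\delta/(2HK^2)$.
\end{proof}

We next pass from a fixed state to all comparator policies at once.

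\begin{lemma}[Comparator term]\label{lem:T1}
With probability at least $1-\delta/2$,
\[
\mathsf T_1\le\frac{4H\ell}\eta+6H^2K\varepsilon+2H^2.
\]
\end{lemma}

\begin{proof}
We have $r_h^k+P_h\bV_{h+1}^k\le\bQ_h^k-b_h^k$ at every pair. For known pairs this is an equality by~\eqref{eq:target}. For unknown pairs it follows from $r_h^k+b_h^k\le2$ and $\bV_{h+1}^k\le2(H-h)$. Telescoping along a trajectory, we obtain for every policy $\pi$ that
\begin{equation}\label{eq:telescope}
\sum_{k=1}^K\bigl(V^{\pi,k}-\bV_1^k(x_1)\bigr)
=\sum_{h=1}^H\E_\pi\Bigl[\sum_{k=1}^K\bigl((r_h^k+P_h\bV_{h+1}^k)(z_h)-\bV_h^k(x_h)\bigr)\Bigr]
\le\sum_{h=1}^H\E_\pi[R_h(x_h)].
\end{equation}

Build a sequence of pairs by repeatedly appending a pair that the current sequence does not cover. By (C3), this stops at a nonrandom list $(\zeta_1,\dots,\zeta_s)$ with $s\le D$ that covers every pair. We apply (C2) to indicator functions and use $|c_i|\le1$. This gives
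\begin{equation}\label{eq:dominate}
\sup_{z\in\cZ}P_h(E\mid z)\le\varepsilon+\sum_{i=1}^sP_h(E\mid\zeta_i)
\qquad\text{for every $h$ and every measurable }E\subseteq\cS.
\end{equation}

Consider the random sets $\cB_h:=\{x:R_h(x)>R_\star\}$. For $h\ge2$, Lemma~\ref{lem:state} and Fubini's theorem show that $\sum_iP_{h-1}(\cB_h\mid\zeta_i)$ has mean at most $D\delta/(2HK^2)\le\delta/(2HK)$. By Markov's inequality, this sum exceeds $1/K$ with probability at most $\delta/(2H)$. For $h=1$, Lemma~\ref{lem:state} gives $\Pr(x_1\in\cB_1)\le\delta/(2H)$.

With probability at least $1-\delta/2$, none of these $H$ events occurs. Then~\eqref{eq:dominate} gives $\PP_\pi(x_h\in\cB_h)\le\varepsilon+1/K$ simultaneously for all $\pi$ and $h$. Since $R_h\le2HK$ everywhere, the right side of~\eqref{eq:telescope} is at most $HR_\star+2H^2K(\varepsilon+1/K)$, as claimed.
\end{proof}

What remains is the cost of optimism under the learner's own policies.

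\begin{lemma}[Bonus sum]\label{lem:T2}
With probability at least $1-\delta/2$,
\[
\mathsf T_2\le2HN+\frac{64\,KH(H+m)J\bar D}N.
\]
\end{lemma}

\begin{proof}
Each of the first $N$ episodes contributes at most $2H$. Fix $k>N$, a stage $h$, a scale $n$, and one of the $J$ blocks used to test that scale. Condition on $\cF_{k-N}$, and let $\nu$ be the law of $z_h$ under $\PP_{\pi^{k-N}}$. In this proof, pilots always means pilots for $k-N$.

For $0\le t\le n$, let $u_t$ be the $\nu$-measure of the pairs $z$ such that the pilots among the first $t$ episodes of the block do not cover $(h,z)$. By (C1), $u_t$ is nonincreasing. Let $\chi_t$ indicate that the $t$-th episode of the block is a pilot whose stage-$h$ pair is not covered by the earlier pilots of the block. By (C1) and (C3), $\sum_t\chi_t\le D$.

By Lemma~\ref{lem:thin}, given the first $t-1$ entries of the pilot sequence in the block, $\chi_t$ is Bernoulli with mean $u_{t-1}/4$. Thus $\exp(u_{t-1}/8-\chi_t)$ has conditional mean at most $1$. We apply Markov's inequality to the product of these variables. With probability at least $1-e^{-\iota}$,
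\[
\frac{nu_n}8\le\sum_{t=1}^n\frac{u_{t-1}}8\le D+\iota=\bar D.
\]
There are at most $KHmJ\le HK^2$ choices of the episode, stage, scale, and block. So, with probability at least $1-\delta/2$, we have $u_n\le8\bar D/n$ for all of them. We work on this event.

If $(h,z)$ does not pass at scale $n$, then more than half of the blocks fail to cover it. The set of such $z$ has $\nu$-measure at most $16\bar D/n$. By Lemma~\ref{lem:thin}, its probability under $\PP_{\pi^k}$ is at most $32\bar D/n$. An unknown pair does not pass at scale $N/J$, and a pair of scale $n\ge2$ does not pass at scale $n/2$. Therefore
\[
\PP_{\pi^k}\bigl((h,z_h)\text{ is unknown}\bigr)\le\frac{32J\bar D}N,
\qquad
\E_{\pi^k}[L_h^k(z_h)]\le J+\sum_{n\in\cN,\,n\ge2}Jn\cdot\frac{64\bar D}n\le64mJ\bar D.
\]

Finally, $\bV_1^k(x_1)=\E_{\pi^k}[Y_1^k(\tau)]$, and every trajectory satisfies
\[
Y_1^k(\tau)-\sum_{h=1}^Hr_h^k(z_h)\le\sum_{h=1}^H\Bigl(b_h^k(z_h)+2H\cdot\one\{(h,z_h)\text{ is unknown}\}\Bigr).
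\]
By~\eqref{eq:bonus}, $\E_{\pi^k}[b_h^k(z_h)]=\E_{\pi^k}[L_h^k(z_h)]/N$. Episode $k$ thus contributes at most $64H(m+H)J\bar D/N$ to $\mathsf T_2$.
\end{proof}

\begin{proof}[Completing the proof of Theorem~\ref{thm:main}]
Insert Lemmas~\ref{lem:T1} and~\ref{lem:T2} into~\eqref{eq:decomp}. With probability at least $1-\delta$,
\[
\reg(K)\le80\,mG^2H\ell N+2H^2+2HN+\frac{64\,KH(H+m)J\bar D}N+6H^2K\varepsilon.
\]
We have $m,J=\cO(\iota)$, $G^2=\cO(H^2\iota)$, and $N_0\le N\le2N_0+J$. Hence
\begin{align*}
\reg(K)&\le\cO\Bigl(H^3\iota^2\ell N_0+\frac{KH^2\iota^2\bar D}{N_0}+H^3\iota^3\ell\Bigr)+6H^2K\varepsilon\\
&=\cO\Bigl(H^{5/2}\iota^2\sqrt{K\bar D\ell}+H^3\iota^3\ell\Bigr)+6H^2K\varepsilon.
\end{align*}
Since also $\reg(K)\le HK$, the term $H^3\iota^3\ell$ can be replaced by $\min\{HK,H^3\iota^3\ell\}\le H^2\iota^{3/2}\sqrt{K\ell}$. This is at most the leading term, which proves the theorem.
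\end{proof}

\section{Proof of Corollary~\ref{cor:models}}\label{sec:rules}

By Theorem~\ref{thm:main}, it suffices to exhibit the coverage rules.

\textbf{Linear and kernel MDPs.} Let $D:=\lceil2\Gamma\rceil$ and $\varepsilon:=\sqrt{2D/K}$. If $D>K$, the claim follows from $\reg(K)\le HK$, so assume $D\le K$. We check that~\eqref{eq:ridge} is an $(\varepsilon,D)$-coverage rule. Write $\lambda:=(\varepsilon/W)^2$ and $\phi:=\phi(z)$.

Property (C1) holds because adding pairs increases $\Lambda$. For (C2), suppose that $Z$ covers $z$. Then
\[
\|c\|_2^2=\phi^\top\Lambda^{-1}(\Lambda-\lambda I)\Lambda^{-1}\phi\le1,
\qquad
\Bigl\|\phi-\sum_ic_i\phi(z_i)\Bigr\|^2=\lambda^2\phi^\top\Lambda^{-2}\phi\le\lambda.
\]
Since $P_hv=\inner{\phi(\cdot)}w$ with $\|w\|\le W$, the error in (C2) is at most $W\sqrt\lambda=\varepsilon$.

For (C3), suppose that none of $z_1,\dots,z_D$ is covered by its predecessors. Each pair then at least doubles the determinant, so
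\[
D\log2\le\log\det\Bigl(I+\lambda^{-1}\sum_{i=1}^D\phi(z_i)\phi(z_i)^\top\Bigr).
\]
We have $\lambda^{-1}=W^2K/(2D)\le W^2\lfloor K/D\rfloor$. Repeating each pair $\lfloor K/D\rfloor$ times shows that the right side is at most $\Gamma$. This contradicts $D\ge2\Gamma$.

As $D\le3\Gamma$ and $K\varepsilon\le\sqrt{6\Gamma K}$, Theorem~\ref{thm:main} gives part~(ii). Part~(i) is the case $\Gamma=d\log(2+K)$.

\textbf{Convex classes.} Say that $Z=(z_1,\dots,z_s)$ covers $z$ if $z$ is $\varepsilon$-dependent on $Z$. Property (C1) is immediate, and (C3) holds with $D=\dim_E(\cC,\varepsilon)$.

To verify (C2), note that $\cC-\cC$ is convex and symmetric. It contains $\cC$, because $0=P_h0\in\cC$. For $g\in\cC-\cC$, write $g(Z):=(g(z_1),\dots,g(z_s))$, and suppose that $Z$ covers $z$. If $\|g(Z)\|_2\le\varepsilon$, then $g(z)\le\varepsilon$. Otherwise, the function $\varepsilon g/\|g(Z)\|_2$ lies in $\cC-\cC$, and applying the definition of dependence to it gives $g(z)\le\|g(Z)\|_2$. Combining the two cases,
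\[
\sup_{g\in\cC-\cC}\ \min_{\|c\|_2\le1}\bigl(g(z)-\inner c{g(Z)}\bigr)
=\sup_{g\in\cC-\cC}\bigl(g(z)-\|g(Z)\|_2\bigr)\le\varepsilon.
\]
The vectors $(g(z),g(Z))$ form a convex subset of $\mathbb{R}^{s+1}$, the unit ball is compact and convex, and the objective is affine in each argument. By Sion's minimax theorem, a single $c$ with $\|c\|_2\le1$ satisfies $g(z)-\inner c{g(Z)}\le\varepsilon$ for all $g\in\cC-\cC$. By symmetry, the same bound holds for the absolute value. This proves (C2) and part~(iii).\qed

\section{Proof of Proposition~\ref{prop:oppo}}\label{sec:oppo}

\textbf{The algorithm.} OPPO+ works in batches of $B$ episodes and plays the uniform policy in the first batch. At the start of each later batch, it multiplies the policy by $\exp(\alpha Q_h)$ and normalizes, where $Q_h$ is the estimate from the previous batch. At the start of every batch, it then computes new estimates backward from $V_{H+1}=0$:
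\[
Q_h=\bar r_h+\mathsf{Clip}_{[0,H-h]}\Bigl(\phi^\top\Lambda_h^{-1}\sum_j\phi(z_h^j)V_{h+1}(x_{h+1}^j)+\beta\|\phi\|_{\Lambda_h^{-1}}\Bigr),
\qquad V_h=\inner{\pi_h}{Q_h}.
\]
Here $j$ ranges over all earlier episodes and $\Lambda_h=I+\sum_j\phi(z_h^j)\phi(z_h^j)^\top$. The function $\bar r_h$ is the average reward of the previous batch, and it is zero in the first batch.

\textbf{The instance.} Let $\cA=\{1,2\}$, and let $\cS$ be the disjoint union of $\{x_1\}$, a set $X_1$ of size $4K$, and a singleton $X_2$. At every state and stage, action $a$ has feature $e_a\in\mathbb{R}^2$ and leads to a uniform state in $X_a$. This is a linear MDP with $d=2$. The rewards are
\[
r_1^k(x,a):=\tfrac12\one\{a=2\},\qquad
r_2^k(x,a):=\one\bigl\{x\in X_1\setminus\{x_2^1,\dots,x_2^{k-1}\}\bigr\}.
\]
In every episode, starting with action $1$ has value at least $3/4$, and starting with action $2$ has value $1/2$. Let $n$ be the number of episodes in which the learner starts with action $1$. Then
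\begin{equation}\label{eq:oppo}
\E[\reg(K)]\ge\tfrac14\bigl(K-\E[n]\bigr).
\end{equation}

\textbf{The estimates.} Let $n_i$ count the episodes before batch $i$ that start with action $1$. Let $s_i$ be the log-odds of action $1$ at $x_1$ in batch $i$, so that $s_1=0$. At the start of batch $i$, we have $V_2=\bar r_2$. This function vanishes at every state visited at stage $2$ before batch $i-1$. At most $B$ regression targets are therefore nonzero, and
\[
Q_1(x_1,1)\le\min\Bigl\{1,\ \frac B{n_i+1}+\frac\beta{\sqrt{n_i+1}}\Bigr\}.
\]
On the other hand, $Q_1(x_1,2)\ge0$ always, and $Q_1(x_1,2)\ge1/2$ for $i\ge2$. Hence $s_{i+1}\le s_i+\alpha$ always. Moreover, $s_{i+1}\le s_i-\alpha/4$ whenever $n_i\ge n_\star:=8B+64\beta^2$.

\textbf{Counting the plays.} Let $i_\star$ be the first batch with $n_{i_\star}\ge n_\star$, and let $i_\star:=K/B+1$ if there is none. Action $1$ starts at most $n_\star+B$ episodes before batch $i_\star$. Let $M$ be the number of batches $i<i_\star$ with $s_i\ge0$. Whether batch $i$ is counted in $M$ is determined at its start, and a counted batch has at least $B/2$ plays of action $1$ in conditional expectation. Thus $B\,\E[M]\le2(n_\star+B)$.

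The log-odds start at zero and rise by at most $\alpha$ per batch, so $s_{i_\star}\le\alpha(M+1)$. In batch $i_\star+t$, action $1$ therefore has probability at most $\min\{1,e^{\alpha(M+1)-\alpha t/4}\}$. The sum of these probabilities over $t\ge0$ is at most $4(M+1)+1+4/\alpha$. Altogether,
\[
\E[n]\le(n_\star+B)+8(n_\star+B)+5B+\frac{4B}\alpha=86B+576\beta^2+\frac{4B}\alpha.
\]
Substituting this into~\eqref{eq:oppo} proves the proposition.\qed

\end{document}
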